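# ON PSEUDOMONOTONICITY ALONG CURVES AND THE UNIVERSAL SOLVABILITY OF QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We consider bounded, demicontinuous, single-valued operators on a weakly compact convex subset of a separable Banach space. We characterize those for which every quasi-variational inequality with Mosco-continuous constraints has a solution, when arbitrary right-hand sides and finitely many additional real unknowns are allowed. The condition is a version of Brezis' pseudomonotonicity with curves in place of sequences, and it is strictly weaker than pseudomonotonicity.

## 1. Introduction and statement of the problem.

In a *quasi-variational inequality* one looks for $\overline u\in C$ with

$$\overline u\in K(\overline u),\quad \langle v-\overline u,T(\overline u)\rangle\ge 0\quad\forall v\in K(\overline u).\tag{1}$$

Throughout, $X$ is a real separable Banach space, $C\subset X$ is nonempty, convex and weakly compact, $T:C\to X^*$, and $K:C\rightrightarrows C$. The weak topology of $C$ is then metrizable. We write $\rightharpoonup$ for weak convergence; unqualified topological terms refer to the norm. With

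$$\psi(u,v):=\langle v-u,T(u)\rangle,\tag{2}$$

problem (1) becomes an instance of the *quasi-equilibrium problem*

$$\overline u\in K(\overline u),\quad \psi(\overline u,v)\ge0\quad\forall v\in K(\overline u).\tag{3}$$

We call $K$ *admissible* if it has nonempty closed convex values and is continuous in the sense of Mosco [13]. This means that, whenever $u_n\rightharpoonup u$ in $C$,

(M1) $v_n\in K(u_n)$ and $v_n\rightharpoonup v$ imply $v\in K(u)$;

(M2) every $v\in K(u)$ is the norm limit of points $v_n\in K(u_n)$.

We call $\psi:C\times C\to\mathbb R$ *regular* if $\psi(u,u)=0$, $\psi(\cdot,v)$ is continuous, and $\psi(u,\cdot)$ is convex and Lipschitz with a constant $M$ independent of $u$. Then $|\psi|\le R:=M\operatorname{diam}C$. An operator is *regular* if it is bounded and demicontinuous (continuous from the norm to the weak* topology); the function (2) is then regular. The remaining notions for $\psi$ apply to operators through (2). If $X$ is reflexive and $T$ is defined on all of $X$, they refer to the restrictions of $T$ to all closed bounded convex sets.

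Noor and Oettli [15] compared three ways of solving such problems: by topological fixed point theorems, by monotonicity, and by contraction. For regular $T$ and admissible $K$, the most general sufficient condition known to us is *pseudomonotonicity* in the sense of Brezis [2], [3]:

$$u_n\rightharpoonup u,\quad\liminf\psi(u_n,u)\ge0\quad\Longrightarrow\quad\limsup\psi(u_n,v)\le\psi(u,v)\quad\forall v\in C.$$

It covers both monotone and completely continuous operators. The corresponding existence theorem for (1) can be found in Kanzow and Steck [7]. Our aim is to determine how much of this condition is needed.

A sequence $(u_n)$ in $C$ is said to have the *limit pair* $(u,\ell)$ if $u_n\rightharpoonup u$ and $\psi(u_n,\cdot)\to\ell$ pointwise on $C$. For regular $\psi$, a diagonal argument shows that every sequence has a subsequence with a limit pair. Moreover $\ell$ is Lipschitz, and

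$$\psi(u_n,v_n)\to\ell(v)\quad\text{whenever }v_n\to v.\tag{4}$$

We call $(u,\ell)$ *defective* if

$$\ell(u)\ge0\quad\text{and}\quad\ell(v)>\psi(u,v)\ \text{ for some }v\in C.$$

A pair with $\ell(u)>0$ is always defective. The limit pair of a norm convergent sequence never is. Pseudomonotonicity says exactly that no sequence has a defective limit pair.

A *curve* is a continuous mapping $\gamma:[1,\infty)\to C$. Its limit pairs are those of the sequences $\gamma(t_n)$ with $t_n\to\infty$. The curve is *escaping* if all its limit pairs are defective. We say that $\psi$ is *pseudomonotone along curves* if there is no escaping curve.

Finally, $T$ is *universally solvable* if (1) has a solution for every admissible constraint mapping on $C\times D$ and every operator of the form

$$(u,p)\mapsto(T(u),0)-f,\qquad (u,p)\in C\times D.\tag{5}$$

Here $m\ge0$, the nonempty compact convex set $D\subset\mathbb R^m$, and $f\in X^*\times\mathbb R^m$ are arbitrary. Our main result, Theorem 3, is the following.

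*A regular operator is universally solvable if, and only if, it is pseudomonotone along curves.*

Converse theorems are known for Minty's form of the variational inequality, where compact sets already detect monotonicity [11]. For (1), norm compact sets give no information, and we know of no earlier characterization for general nonlinear operators. Two classical ideas enter our proofs. One is Browder's continuation of fixed points [4], which Eaves [6] applied to complementarity problems. The other is Klee's use of closed rays to obtain mappings without fixed points [9].

Section 2 proves sufficiency, for the more general problem (3). Section 3 proves necessity, for operators only. The additional unknowns in (5) cannot be omitted there in general (Remark 1), and no converse is claimed for constant $K$. In Section 4 we show that the new class is strictly larger than that of Brezis, and we characterize the latter by solvability as well. Section 5 treats quasilinear systems in divergence form, where no additional unknowns are needed.

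## 2. An existence theorem.

The usual proofs pass to the limit along a sequence of approximate solutions. We show that such solutions can be found along a whole curve.

**Theorem 1.** *For $\psi:C\times C\to\mathbb R$ and $K:C\rightrightarrows C$ assume that*

(i) *$\psi$ is regular and pseudomonotone along curves;*

(ii) *$K$ is admissible.*

*Then* (3) *has a solution.*

*Proof.* Using only regularity and (ii), we construct a curve all of whose limit pairs satisfy

$$u\in K(u),\quad\ell(v)\ge0\quad\forall v\in K(u).\tag{6}$$

This suffices. By (i), one of these pairs is not defective. Since $\ell(u)\ge0$ by (6), this pair satisfies $\psi(u,\cdot)\ge\ell$, and $u$ solves (3).

By (M2), $K$ is lower semicontinuous from the weak to the norm topology. A lower semicontinuous mapping from a metrizable space into the nonempty closed convex subsets of a separable Banach space has countably many continuous selections whose values are dense in each image ([12], Lemma 5.2). Let $s_1,s_2,\dots$ be such selections of $K$. They are continuous from the weak to the norm topology, so the sets $C_n:=\operatorname{cl\,conv}\bigcup_{j\le n}s_j(C)$ are compact.

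Following the pattern of Nash's mapping [14], put for $u\in C$, $t\ge1$

$$d_j(u):=\max\{0,-\psi(u,s_j(u))\},\qquad F(u,t):=\frac{s_1(u)+\sum_j(t-j)^+d_j(u)\,s_j(u)}{1+\sum_j(t-j)^+d_j(u)}.$$

Then $F$ is continuous, $F(u,t)\in K(u)$, and $F(C\times[1,n])\subset C_n$. Let $\Sigma:=\{(u,t)\mid F(u,t)=u\}$. Each set $\Sigma\cap\{t\le n\}$ is compact. For $(u,t)\in\Sigma$, convexity and $\psi(u,u)=0$ give

$$u\in K(u),\qquad\sum_j(t-j)^+d_j(u)^2\le\psi(u,s_1(u))\le R.\tag{7}$$

For each $(u,t)\in\Sigma$ choose a relatively open ball $B\subset C$ around $u$ such that

$$\|u'-u\|<1/t,\quad d_j(u')<d_j(u)+1/t\qquad\forall u'\in B,\ j\le t.\tag{8}$$

We call $B\times(t-1,t+1)$ a cell with centre $(u,t)$. Cover each set $\Sigma\cap\{n\le t\le n+1\}$ by finitely many cells with centres in that set. Regard all these cells as the vertices of a graph, two cells being adjacent if they intersect. The graph is locally finite.

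We claim that it has an infinite component. Otherwise let $V$ be the union of all cells in those components which contain a cell meeting $\{t=1\}$. This is a finite union, and it is disjoint from all other cells. Hence $\Sigma_0:=\Sigma\cap V$ is open and closed in $\Sigma$, contains $\Sigma\cap\{t=1\}$, and lies in $\{t<n\}$ for some integer $n\geq 2$. The sets $\Sigma_0$ and $\Sigma_1:=(\Sigma\setminus\Sigma_0)\cap\{t\le n\}$ are disjoint and closed in $C_n\times[1,n]$. Choose a continuous $g:C_n\times[1,n]\to[1,n]$ with $g=n$ on $\Sigma_0$ and $g=1$ on $\Sigma_1$. By Schauder's theorem $(F,g)$ has a fixed point. It lies either in $\Sigma_0$ with $t=n$, or in $\Sigma_1$ with $t=1$. Both are impossible, which proves the claim.

By König's lemma there is an infinite sequence of distinct cells $B_k\times(t_k-1,t_k+1)$, each adjacent to the next. Necessarily $t_k\to\infty$. Since the $B_k$ are convex, there is a polygonal curve $\gamma$ with $\gamma([k,k+1])\subset B_k$ for all $k$.

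Let $(u,\ell)$ be a limit pair of $\gamma$. By (7) and (8), $u$ is a weak limit of fixed points of $K$, so $u\in K(u)$ by (M1). The same relations give $d_j(\gamma(t))\to0$ as $t\to\infty$, for every $j$. From (4) we obtain $\ell(s_j(u))\ge0$, and (6) follows by density. □

The condition is preserved by linear substitutions and pseudomonotone perturbations.

**Lemma 1.** *Let $C'\subset X'$ be as $C\subset X$, and let $L:X'\to X$ be bounded and linear with $L(C')\subset C$. Let $\psi$ be regular and pseudomonotone along curves on $C$, and let $\varphi$ be regular and pseudomonotone on $C'$. Then $\psi(Lx,Lx')+\varphi(x,x')$ is regular and pseudomonotone along curves on $C'$.*

*Proof.* Regularity is clear. Suppose that $\gamma$ is escaping for the sum, and let $(u,\ell)$ be a limit pair of $L\gamma$ for $\psi$. Along a subsequence, $\gamma$ has a limit pair $(x,\ell')$ for $\varphi$. Then $u=Lx$, and $(x,\ell\circ L+\ell')$ is defective. Since $(x,\ell')$ is not defective, $\ell'(x)\le0$. Hence $\ell(u)\ge-\ell'(x)\ge0$.

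If $\ell\le\psi(u,\cdot)$, then $\ell(u)=\ell'(x)=0$, and therefore $\ell'\le\varphi(x,\cdot)$. The pair for the sum would then not be defective. So $(u,\ell)$ is defective. Thus $L\gamma$ is escaping for $\psi$, a contradiction. □

As an application we solve the symmetric complementarity problem of [15]. For a closed convex cone $P\subset X$, let $P^*$ be the set of functionals which are nonnegative on $P$.

**Corollary 1.** *Let $X$ be reflexive. For $S:X\to X$ and $T:X\to X^*$ assume that*

(i) *$T$ is regular and pseudomonotone along curves;*

(ii) *$Id-S$ has bounded range and maps weakly convergent sequences to norm convergent ones;*

(iii) *for some $\rho>0$, $\langle S(u),T(u)\rangle\ge0$ whenever $S(u)\in P$ and $\|S(u)\|=\rho$.*

*Then there is $\overline u$ with $S(\overline u)\in P$, $T(\overline u)\in P^*$, $\langle S(\overline u),T(\overline u)\rangle=0$.*

*Proof.* Let $P_\rho:=\{x\in P\mid\|x\|\le\rho\}$. The mapping $K(u):=u-S(u)+P_\rho$ is admissible on a large ball. Theorem 1 yields $\overline u$ such that $\overline x:=S(\overline u)$ minimizes $\langle\cdot,T(\overline u)\rangle$ on $P_\rho$. The minimum is at most $0$. It is at least $0$ by (iii) if $\|\overline x\|=\rho$, and by comparison with $(1+\varepsilon)\overline x$ otherwise. So it equals $0$, which gives the assertion. □

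## 3. Non-existence results.

We now turn an escaping curve into an unsolvable problem. The mechanism is simplest when the curve converges weakly and the defect is strict. Then no additional unknowns are needed.

**Theorem 2.** *Let $X$ be reflexive and $T:X\to X^*$ regular. For a bounded continuous $\gamma:[1,\infty)\to X$ assume that*

(i) *$\gamma(t)\rightharpoonup u_0$ as $t\to\infty$;*

(ii) *$\limsup_{t\to\infty}\langle\gamma(t)-u_0,T(\gamma(t))\rangle<0$;*

(iii) *some $\xi\in X^*\setminus\{0\}$ annihilates all $\gamma(t)-u_0$.*

*Then there are $f\in X^*$, a closed bounded convex set $C$, and an admissible $K$ on $C$ such that* (1) *has no solution for $T-f$.*

*Proof.* We may take $u_0=0$. Choose $e$ with $\langle e,\xi\rangle=1$, and a multiple $f$ of $\xi$ such that $T':=T-f$ satisfies $\langle e,T'(0)\rangle<0$. Keeping $f$ fixed, we shorten $e$, rescale $\xi$ accordingly, and discard an initial part of $\gamma$. By (ii) we can thus achieve that

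$$\langle\eta e-\gamma(t),T'(u)\rangle>0\quad\forall\eta\in[0,1]\tag{9}$$

holds for $u=\gamma(t)$ and all $t\ge1$.

Let $C$ be the closed convex hull of $e$ and the curve; it contains $0$. By regularity and compactness there are $\varepsilon_n\in(0,1)$ such that (9) holds for $t\in[n,n+1]$ and all $u\in C$ with $\|u-\gamma(t)\|\le\varepsilon_n\operatorname{diam}C$. Choose $\delta_n\le\varepsilon_n^2$ strictly decreasing to $0$, and a continuous non-increasing $\tau:(0,1]\to[1,\infty)$ with $\tau(\delta_n)=n$.

For $u\in C$ put $h:=\langle u,\xi\rangle\in[0,1]$. Let $K(u):=[0,e]$ if $h=0$, and otherwise

$$K(u):=\{(1-\lambda)\gamma(\tau(h))+\lambda\eta e\mid0\le\lambda\le(1-h/\delta_1)^+,\ \sqrt h\le\eta\le1\}.$$

For $h>0$ this is a triangle, possibly degenerate, whose vertices depend continuously on $h$. As $h\to0$, one vertex tends weakly to $0$, and the other two tend in norm to $0$ and $e$. Hence $K$ is admissible.

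Let $u\in K(u)$. If $h=0$, then $u=0$, and (1) fails for $v=e$. If $h>0$, then $h=\lambda\eta$, so $0<\lambda\le\sqrt h$ and $h<\delta_1$. Take $n$ with $\delta_{n+1}\le h<\delta_n$. Then $t:=\tau(h)\in[n,n+1]$ and $\lambda<\varepsilon_n$. By (9),

$$\langle\gamma(t)-u,T'(u)\rangle=-\lambda\langle\eta e-\gamma(t),T'(u)\rangle<0,$$

and (1) fails for $v=\gamma(t)$. □

A general escaping curve has many limit pairs. Three real variables suffice to record which one is being approached. Put $Q:=[0,1]^3$.

**Lemma 2.** *Let $Z$ be a compact metric space and $z:[1,\infty)\to Z$ continuous. Then there are a continuous $\pi:[1,\infty)\to Q$, with cluster set $Q_\infty$ as $t\to\infty$, and a continuous $\zeta:Q_\infty\to Z$ such that*

$$t_n\to\infty,\quad\pi(t_n)\to p\quad\Longrightarrow\quad z(t_n)\to\zeta(p).$$

*Proof.* Let $\kappa$ be a continuous mapping of the Cantor set onto $Z$. Choose $1=\theta_1<\theta_2<\dots$ tending to $\infty$ with $\operatorname{diam}z([\theta_k,\theta_{k+1}])\to0$, and points $c_k$ with $\kappa(c_k)=z(\theta_k)$. During $[\theta_k,\theta_{k+1}]$ let $\pi$ traverse the polygon with successive vertices

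$$(c_k,c_k,0),\ (c_{k+1},c_k,0),\ (c_{k+1},c_k,1),\ (c_{k+1},c_{k+1},1),\ (c_{k+1},c_{k+1},0).$$

On this interval $\pi_3>0$ implies $\pi_1=c_{k+1}$, and $\pi_3<1$ implies $\pi_2\in\{c_k,c_{k+1}\}$. So if $t_n\to\infty$ and $\pi(t_n)\to p$, then $z(t_n)\to\kappa(p_1)$ when $p_3>0$, and $z(t_n)\to\kappa(p_2)$ when $p_3<1$. These formulas agree where both apply, and they define a continuous $\zeta$. □

**Theorem 3.** *For a regular operator $T:C\to X^*$ the following statements are equivalent:*

(a) *$T$ is pseudomonotone along curves;*

(b) *$T$ is universally solvable;*

(c) *problem* (1) *for the operator* (5) *has a solution whenever $m=5$, $f\in\{0\}\times\mathbb R^5$, and $K$ is admissible and depends only on the real unknowns.*

*Proof.* Constant operators are pseudomonotone, so (a) implies (b) by Lemma 1 and Theorem 1. Clearly (b) implies (c). Now let $\gamma$ be an escaping curve. We show that (c) fails.

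*Step 1. Parametrizing the limit pairs.* Let $Z$ consist of all pairs $(u,\ell)$, where $u\in C$ and $\ell:C\to[-R,R]$ is affine and $M$-Lipschitz. With weak convergence in $u$ and pointwise convergence in $\ell$, the space $Z$ is compact and metrizable. Apply Lemma 2 to $z(t):=(\gamma(t),\psi(\gamma(t),\cdot))$, and write $\zeta(p)=(u_p,\ell_p)$. These pairs are defective.

The set

$$E:=(Q_\infty\times\{0\})\cup\{(\pi(t),1/t)\mid t\ge1\}$$

is closed in $Q\times[0,1]$. Define $\beta:E\to C$ by $\beta(p,0):=u_p$ and $\beta(\pi(t),1/t):=\gamma(t)$. It is weakly continuous, and it is norm continuous where the last coordinate is positive.

We extend $\beta$ by Dugundji's formula [5], $\beta(q):=\sum_i\alpha_i(q)\beta(q_i)$ for $q\notin E$. Here $(\alpha_i)$ is a locally finite partition of unity on the complement of $E$, and the points $q_i\in E$ satisfy $\|q-q_i\|\le2\operatorname{dist}(q,E)$ whenever $\alpha_i(q)>0$. As $q$ approaches a point of $E$, so do all the $q_i$ involved. Hence $\beta:Q\times[0,1]\to C$ is weakly continuous, and norm continuous on $Q\times(0,1]$. We put $u_p:=\beta(p,0)$ for all $p\in Q$.

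*Step 2. Sets replacing the segment $[0,e]$.* Let $\widehat C:=C\times[-R-1,R+1]$ and $b(p):=(u_p,0)$. Fix a continuous norm $|\cdot|$ on $X\times\mathbb R$ which induces the weak topology on $\widehat C$ and gives it diameter at most $1$.

Call $(v,r)\in\widehat C$ *safe at* $p\in Q$ if either $p\notin Q_\infty$ or $\ell_p(v)+r>0$. The points which are safe at a given $p$ form a convex set. The parameters at which a given point is safe form an open subset of $Q$.

Since $\ell_p(u_p)\ge0$ on $Q_\infty$, the point $(u_p,\varepsilon)$ is safe at $p$ for all $p\in Q$ and $0<\varepsilon\le1$. A finite partition of unity therefore gives, for each $k\ge1$, a continuous $a_k:Q\to\widehat C$ such that $a_k(p)$ is safe at $p$ and $|a_k(p)-b(p)|<1/k$.

Let $(x_j)$ be dense in $\widehat C$. Let $\phi_j:Q\to[0,1/j]$ be continuous and positive exactly where $x_j$ is safe. In $\widehat C\times[0,1]$ define

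$$g_{jk}(p):=(1-\phi_j(p))\,(a_k(p),1/k)+\phi_j(p)\,(x_j,1),$$
$$A(p):=\operatorname{cl\,conv}\{g_{jk}(p)\mid j,k\ge1\}.$$

We need three properties of $A$.

(A1) *For every continuous linear functional $\xi$, the function $p\mapsto\sup_{A(p)}\xi$ is continuous.*

Indeed, $\phi_j\to0$ uniformly, and $a_k\to b$ uniformly for the weak topology. So the functions $\langle g_{jk}(\cdot),\xi\rangle$ are equicontinuous.

(A2) *$(b(p),0)$ belongs to $A(p)$, and it is the only point of $A(p)$ with last coordinate $0$.*

Indeed, it is the weak limit of $g_{kk}(p)$. The inequality $|x-b(p)|\le h$ holds for all generators $(x,h)$, hence on $A(p)$.

(A3) *There is $(v,r,h)\in A(p)$ with $\psi(u_p,v)+r<0$.*

Indeed, some $(v,r)$ which is safe at $p$ satisfies this inequality. For $p\notin Q_\infty$ take $(u_p,-1)$. For $p\in Q_\infty$ take $v$ with $\ell_p(v)>\psi(u_p,v)$, and $-r$ strictly between these two numbers. By density we may assume $(v,r)=x_j$. Then $\phi_j(p)>0$. As $k\to\infty$, $g_{jk}(p)$ tends weakly to $(1-\phi_j(p))(b(p),0)+\phi_j(p)(x_j,1)$, and this point has the required property.

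*Step 3. Choice of scales.* Arrange the $g_{jk}$ in a single sequence $g_i=(v_i,r_i,h_i)$. Each $g_i$ is continuous, $\min_Qh_i>0$, and $(v_i(p),r_i(p))$ is safe at $p$. For fixed $i$, the inequality

$$\langle v_i(\pi(t))-\gamma(t),T(u)\rangle+r_i(\pi(t))>0\tag{10}$$

holds with $u=\gamma(t)$ for all large $t$. Otherwise Lemma 2 and (4) would give $p\in Q_\infty$ with $\ell_p(v_i(p))+r_i(p)\le0$.

Choose $1\le t_1<t_2<\dots$ tending to $\infty$ such that this holds for $t\ge t_i$. By regularity and compactness there are $\varepsilon_n\in(0,1)$ such that (10) holds whenever

$$i\le n,\quad t\in[t_n,t_{n+1}],\quad u\in C,\quad\|u-\gamma(t)\|\le\varepsilon_n\operatorname{diam}C.\tag{11}$$

Choose $\delta_n\le\varepsilon_n\min_{i\le n}\min_Qh_i$ strictly decreasing to $0$. Let $\tau:(0,1]\to[1,\infty)$ be continuous and non-increasing with $\tau(\delta_n)=t_n$. Put $\chi_i(h):=(1-h/\delta_i)^+$.

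*Step 4. The constraint.* The unknown is $w=(u,r,h,p)\in\widehat C\times[0,1]\times Q$. The operator is $\widetilde T(w):=(T(u),1,0,0)$, which has the form required in (c). Put

$$\omega(p,h):=\big(\beta(p,1/\tau(h)),\,0,\,0,\,(1-h)p+h\pi(\tau(h))\big)\qquad(h>0),$$

and $\omega(p,0):=(u_p,0,0,p)$. This mapping is weakly continuous, and norm continuous for $h>0$. Let $K(w)=K(p,h)$ be the closed convex hull of $\omega(p,h)$ and the points

$$(1-\chi_i(h))\,\omega(p,h)+\chi_i(h)\,(g_i(p),p),\qquad i\ge1.\tag{12}$$

By (A2), $K(p,0)=A(p)\times\{p\}$.

We check admissibility. Near a point with $h>0$, $K$ is the convex hull of finitely many continuous mappings, so (M1) and (M2) hold there. Now let $(p^n,h^n)\to(p,0)$. For each $i$ the points (12) converge in norm to $(g_i(p),p)$, which gives (M2). The set $K(p^n,h^n)$ lies in the closed convex hull of $\omega(p^n,h^n)$ and $A(p^n)\times\{p^n\}$. By (A1) and the weak continuity of $\omega$,

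$$\limsup_n\ \sup_{K(p^n,h^n)}\xi\le\sup_{K(p,0)}\xi$$

for every continuous linear functional $\xi$. Separation gives (M1).

*Step 5. There is no solution.* Let $w=(u,r,h,p)\in K(p,h)$. If $h=0$, then $(u,r)=(u_p,0)$ by (A2), and (A3) shows that $w$ is not a solution.

Let $h>0$. Then $h<\delta_1$, since otherwise $K(p,h)=\{\omega(p,h)\}$, and this point has $h$-coordinate $0$. Take $n$ with $\delta_{n+1}\le h<\delta_n$, and put $t:=\tau(h)\in[t_n,t_{n+1}]$. Since $\chi_i(h)=0$ for $i>n$,

$$w=(1-\lambda)\,\omega(p,h)+\sum_{i\le n}\lambda_i\,(g_i(p),p),\qquad\lambda_i\ge0,\quad\lambda=\sum_{i\le n}\lambda_i.$$

The $h$-coordinate gives $h=\sum_i\lambda_ih_i(p)$, hence $0<\lambda<\varepsilon_n<1$. The $p$-coordinate gives $(1-\lambda)h(\pi(t)-p)=0$, hence $p=\pi(t)$. Therefore $\omega(p,h)=(\gamma(t),0,0,p)$, and (11) is satisfied. From (10) we conclude

$$\langle\omega(p,h)-w,\widetilde T(w)\rangle=-\sum_{i\le n}\lambda_i\big(\langle v_i(p)-\gamma(t),T(u)\rangle+r_i(p)\big)<0.$$

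As $\omega(p,h)\in K(w)$, the point $w$ is not a solution. □

**Remark 1.** Solvability for $m=0$ alone does not imply (a). Let $C$ be the unit ball of $\ell^2$, with unit vectors $e_n$, and let $\Gamma$ be the polygon through $e_3,e_4,\dots$. Identify the span of $e_1,e_2$ with $\mathbb C$, and put

$$T(u):=\operatorname{dist}(u,\Gamma)\,u+\sum_j\mathrm i^{\,j}u_j^2.$$

On $\Gamma$ the sum stays away from $0=T(0)$, so $\Gamma$ is escaping.

Suppose that (1) had no solution for $T-f$ and some admissible $K$ on $C$. Then the curve $\gamma$ satisfying (6) is escaping. Its limit pairs have $\ell(u)=-\lim\operatorname{dist}(\gamma(t_n),\Gamma)\,\|\gamma(t_n)-u\|^2$, and no sequence $\gamma(t_n)$ with $t_n\to\infty$ converges in norm. Hence $\operatorname{dist}(\gamma(t),\Gamma)\to0$ and $\gamma(t)\rightharpoonup0$. By the intermediate value theorem there are $t_n\to\infty$ such that $\gamma(t_n)$ is equidistant from the two parts into which $e_n$ cuts $\Gamma$. This forces $\|\gamma(t_n)-e_n\|\to0$. So both $(0,\langle\cdot,\pm e_1-f\rangle)$ are limit pairs. Averaging in (6) shows that $0$ is a solution after all.

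## 4. The pseudomonotone case.

We first show that Theorem 1 goes beyond pseudomonotone operators, even for constant $K$. On $\ell^2$ consider the regular operators

$$G_\lambda(u):=\lambda\|u\|^2u-(u_1^3,u_2^3,\dots),\qquad\lambda\in\mathbb R.$$

**Theorem 4.** *For $\lambda<1$, $G_\lambda$ is not pseudomonotone on the unit ball. For $\lambda>1/2$ it is universally solvable on every closed bounded convex set. For $\lambda<1/2$ there are $f$ and an admissible $K$ on such a set for which* (1) *has no solution for $G_\lambda-f$.*

*Proof.* The sequence $(e_n)$ has the limit pair $(0,\ell)$ with $\ell\equiv1-\lambda$. This proves the first assertion. For the last one apply Theorem 2 to the curve formed by the arcs $\cos\theta\,e_n+\sin\theta\,e_{n+1}$, $0\le\theta\le\pi/2$, $n\ge2$. On it $\langle u,G_\lambda(u)\rangle\le\lambda-1/2$.

Let $\lambda>1/2$ and suppose that $\gamma$ is escaping. Let $u^n=\gamma(t_n)$, $t_n\to\infty$, have the limit pair $(u,\ell)$, and put $z^n:=u^n-u$. No subsequence converges in norm, so $\liminf\|z^n\|>0$ and $\liminf\|u^n\|>0$. Since $z^n\rightharpoonup0$, we have $\sum_i|u_i||z^n_i|\to0$. Hence, for fixed $N\ge0$,

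$$\psi(u^n,u)=\sum_i(u_i^n)^2(z_i^n)^2-\lambda\|u^n\|^2\|z^n\|^2+o(1)\le\Big(\max_{i>N}(u^n_i)^2-\lambda\|u^n\|^2\Big)\|z^n\|^2+o(1).$$

The left side tends to $\ell(u)\ge0$. So for large $n$ the point $u^n$ lies in one of the sets

$$U_i:=\{v\mid v_i^2>\|v\|^2/2\},\qquad i>N.$$

Every sequence has a subsequence with a limit pair, so $\gamma(t)\in\bigcup_{i>N}U_i$ for all large $t$. The $U_i$ are open and pairwise disjoint. Taking $N=0$, we see that a tail of the curve lies in a single $U_{i_0}$. Taking $N=i_0$ gives a contradiction. Now Theorem 3 applies. □

Brezis' class also has an exact description by solvability. We write $T\oplus T'$ for the operator $(u,u')\mapsto(T(u),T'(u'))$.

**Theorem 5.** *For a regular operator $T:C\to X^*$ the following statements are equivalent:*

(a) *$T$ is pseudomonotone;*

(b) *$T\oplus T'$ is universally solvable for every regular, universally solvable $T'$;*

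(c) *$T\oplus\theta G_{3/4}$ is universally solvable on $C\times B$ for every $\theta>0$, where $B$ is the unit ball of $\ell^2$.*

*Proof.* Theorem 3 and Lemma 1 show that (a) implies (b). By Theorem 4, (b) implies (c).

Assume that (a) fails, and let $(u_n)$ have a defective limit pair $(u,\ell)$. Take $\theta>4R$. Consider the polygon in $C\times B$ which runs, for $n=1,2,\dots$, through

$$(u_n,e_n),\quad(u_{n+1},e_n),\quad(u_{n+1},0),\quad(u_{n+1},e_{n+1}).$$

It converges weakly to $(u,0)$. The function in any of its limit pairs has the form

$$(v,v')\mapsto\ell_1(v)+\theta\sigma^4/4,\qquad|\ell_1|\le R,\quad0\le\sigma\le1,$$

where $\sigma=1$ or $\ell_1=\ell$. In the first case its value at $(u,0)$ is positive. In the second case it dominates $\ell(v)$. In both cases the pair is defective. So the polygon is escaping, and (c) fails by Theorem 3. □

If one couples only copies of $T$ itself, a slightly weaker conclusion follows without additional unknowns.

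**Corollary 2.** *Let $X$ be reflexive and $T:X\to X^*$ regular. Assume that* (1) *is solvable for $(T\oplus\dots\oplus T)-f$, for any number of summands, every $f$, and every admissible $K$ on a closed bounded convex set. Then*

$$\liminf\langle u_k-u,T(u_k)\rangle\ge0\quad\text{whenever }u_k\rightharpoonup u.$$

*If $X$ is a Hilbert space, $T+\varepsilon\,Id$ is therefore pseudomonotone for every $\varepsilon>0$.*

*Proof.* Suppose that $u_k\rightharpoonup u$ and $\langle u_k-u,T(u_k)\rangle\le-c<0$ for all $k$. Let $R'$ bound $\langle v-u,T(v)\rangle$ on the convex hull of the $u_k$, and take $n$ with $(n-1)c>R'$. In $X^{n+1}$ pass from $(u_k,\dots,u_k,u)$ to $(u_{k+1},\dots,u_{k+1},u)$ along segments, changing one coordinate at a time. The resulting curve converges weakly to $(u,\dots,u)$, and its last coordinate is constant. The expression in assumption (ii) of Theorem 2 is at most $R'-(n-1)c<0$. That theorem contradicts our hypothesis.

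For $T+\varepsilon\,Id$, the inequality $\ell(u)\ge0$ now forces norm convergence, so no limit pair is defective. □

## 5. Differential operators.

Oscillations in a Sobolev space can be refined continuously, so Theorem 2 is easy to apply there. Let $\Omega\subset\mathbb R^d$ be bounded and open, $1<q<\infty$, $X:=W_0^{1,q}(\Omega;\mathbb R^N)$, and

$$\langle v,T(u)\rangle:=\int_\Omega a(x,u,\nabla u):\nabla v\,dx.$$

Put $Y:=(0,1)^d$. The coefficient $a$ is *quasimonotone* [16] if, for all $x\in\Omega$, $s\in\mathbb R^N$ and $A\in\mathbb R^{N\times d}$,

$$\int_Ya(x,s,A+\nabla\phi(y)):\nabla\phi(y)\,dy\ge0\qquad\forall\phi\in C_c^\infty(Y;\mathbb R^N).\tag{13}$$

The connection of such conditions with pseudomonotonicity goes back to [1], [10], [16]. Our point is that solvability alone forces (13).

**Theorem 6.** *Assume that, for some $c>0$,*

(i) *$a$ is continuous and $|a(x,s,A)|\le c(1+|s|^{q-1}+|A|^{q-1})$;*

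(ii) *$a(x,s,A):A\ge-c$.*

*Then* (1) *is solvable for $T-f$, for every $f\in X^*$ and every admissible $K$ on a closed bounded convex subset of $X$, if and only if $a$ is quasimonotone.*

*Proof.* By (i), $T$ is regular. Suppose that (13) fails at $(x_0,s,A)$ for some $\phi$, which we extend periodically. Let $u_0\in C_c^\infty(\Omega;\mathbb R^N)$ equal $s+A(x-x_0)$ near $x_0$. For a small ball $B$ around $x_0$ put

$$w_t(x):=\min\{1/t,\operatorname{dist}(x,\mathbb R^d\setminus B)\}\,\phi(tx).$$

The gradients are uniformly bounded, $t\mapsto w_t$ is continuous in $X$, and $w_t\to0$ uniformly. Hence $w_t\rightharpoonup0$. In $B$, outside a boundary layer of width $1/t$, we have $\nabla w_t(x)=(\nabla\phi)(tx)$. Periodic averaging gives

$$\langle w_t,T(u_0+w_t)\rangle\to\int_B\int_Ya(x,u_0(x),A+\nabla\phi(y)):\nabla\phi(y)\,dy\,dx,$$

and this is negative if $B$ is small. All $w_t$ vanish outside $B$, so a nonzero functional annihilates them. Theorem 2, with $\gamma(t):=u_0+w_t$, yields an unsolvable problem.

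Conversely, assume (13). By Lemma 1 and Theorem 1 it suffices to show that $T$ is pseudomonotone. Let $\mathcal G$ be the set of probability measures $\nu$ on $\mathbb R^{N\times d}$ with finite $q$-th moment which satisfy Jensen's inequality for all nonnegative functions of $q$-growth that are quasiconvex in Morrey's sense. Write $\overline\nu$ for the barycentre. We use two facts from Kinderlehrer and Pedregal [8].

(α) If $u_n\rightharpoonup u$ in $X$ and $\nabla u_n$ generates the Young measure $(\nu_x)$, then $\nu_x\in\mathcal G$ and $\overline\nu_x=\nabla u(x)$ almost everywhere.

(β) For $\nu\in\mathcal G$ there are $\phi_k\in C_c^\infty(Y;\mathbb R^N)$ with $\int_Yg(\overline\nu+\nabla\phi_k)\,dy\to\int g\,d\nu$ for every continuous $g$ of $q$-growth.

Let $(u_n)$ have a limit pair $(u,\ell)$ with $\ell(u)\ge0$. Then $u_n\to u$ in $L^q$, and we may assume that $\nabla u_n$ generates $(\nu_x)$. Put $a_x:=a(x,u(x),\cdot)$ and

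$$I_x(\nu):=\int a_x(A):(A-\overline\nu)\,d\nu(A).$$

By (β) and (13), $I_x\ge0$ on $\mathcal G$. The functions $a(x,u_n,\nabla u_n)$ converge weakly in $L^{q/(q-1)}$ to $\overline a(x):=\int a_x\,d\nu_x$. By (ii) and the lower semicontinuity property of Young measures,

$$0\ge-\ell(u)\ge\int_\Omega I_x(\nu_x)\,dx\ge0.$$

Thus $\ell(u)=0$, and $I_x(\nu_x)=0$ almost everywhere.

Fix such an $x$ at which (α) holds, and let $H$ be a matrix of rank one. Quasiconvex functions are convex in rank-one directions, so $\mu:=\frac12\nu_x+\frac12\delta_{\nabla u(x)+H}$ belongs to $\mathcal G$. Therefore

$$0\le I_x(\mu)=\tfrac14\big(a_x(\nabla u(x)+H)-\overline a(x)\big):H.$$

Replace $H$ by $\pm\varepsilon H$, divide by $\varepsilon$, and let $\varepsilon\to0$. Since rank-one matrices span $\mathbb R^{N\times d}$, we get $\overline a(x)=a_x(\nabla u(x))$. So $T(u_n)\rightharpoonup T(u)$. Together with $\ell(u)=0$ this gives $\ell=\psi(u,\cdot)$, and the pair is not defective. □

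## REFERENCES

[1] L. Boccardo - B. Dacorogna, *A characterization of pseudo-monotone differential operators in divergence form,* Comm. Partial Differential Equations, 9 (1984), pp. 1107-1117.

[2] H. Brezis, *Équations et inéquations non linéaires dans les espaces vectoriels en dualité,* Ann. Inst. Fourier, 18 (1968), pp. 115-175.

[3] H. Brezis - L. Nirenberg - G. Stampacchia, *A remark on Ky Fan's minimax principle,* Boll. Un. Mat. Ital. (4), 6 (1972), pp. 293-300.

[4] F.E. Browder, *On continuity of fixed points under deformations of continuous mappings,* Summa Brasil. Math., 4 (1960), pp. 183-191.

[5] J. Dugundji, *An extension of Tietze's theorem,* Pacific J. Math., 1 (1951), pp. 353-367.

[6] B.C. Eaves, *On the basic theorem of complementarity,* Math. Programming, 1 (1971), pp. 68-75.

[7] C. Kanzow - D. Steck, *Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods,* SIAM J. Optim., 29 (2019), pp. 3174-3200.

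[8] D. Kinderlehrer - P. Pedregal, *Gradient Young measures generated by sequences in Sobolev spaces,* J. Geom. Anal., 4 (1994), pp. 59-90.

[9] V.L. Klee, *Some topological properties of convex sets,* Trans. Amer. Math. Soc., 78 (1955), pp. 30-45.

[10] R. Landes, *Quasimonotone versus pseudomonotone,* Proc. Roy. Soc. Edinburgh Sect. A, 126 (1996), pp. 705-717.

[11] M. Lassonde, *Convex KKM maps, monotone operators and Minty variational inequalities,* J. Fixed Point Theory Appl., 17 (2015), pp. 137-143.

[12] E. Michael, *Continuous selections I,* Ann. of Math., 63 (1956), pp. 361-382.

[13] U. Mosco, *Implicit variational problems and quasi-variational inequalities,* in Lecture Notes in Mathematics, Vol. 543, Springer-Verlag, Berlin, 1976, pp. 83-156.

[14] J. Nash, *Non-cooperative games,* Ann. of Math., 54 (1951), pp. 286-295.

[15] M.A. Noor - W. Oettli, *On general nonlinear complementarity problems and quasi-equilibria,* Le Matematiche, 49 (1994), pp. 313-331.

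[16] K. Zhang, *On the Dirichlet problem for a class of quasilinear elliptic systems of partial differential equations in divergence form,* in Lecture Notes in Mathematics, Vol. 1306, Springer-Verlag, Berlin, 1988, pp. 262-277.
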